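\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Lam}{\Lambda}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Minimax logistic-scale mixtures for the logistic-normal integral
    and the zeros of the zeta function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The logistic-normal integral is commonly approximated by one logistic function
\(\Lambda\) with an attenuated slope. We determine how fast the error falls for
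the best \(K\)-term mixture \(\sum_i w_i \Lambda(s_i x)\), with free positive
scales, real weights of any sign and size, and no shifts. The target is the
integral at any fixed positive variance, or the normal distribution function.
We prove unconditionally that the minimax error on the real line is
\(\exp(-K^{1/2+o(1)})\), that the \(L^2\) error is only \(K^{-1/2+o(1)}\), and
that the \(L^1\) error does not tend to zero. The cause is the Riemann zeta
function in the Mellin transform of the logistic atom. For the normal target
and \(1<r<\infty\), the \(L^r\) error is \(K^{-(1-1/r)+o(1)}\) if \(\zeta\) has a
zero of real part \(1/r\), and \(\exp(-K^{1/2+o(1)})\) if a strip around that line
is free of zeros. The Riemann hypothesis holds if and only if, for this target,
the logarithm of the \(L^r\) error has exact order \(-\sqrt K\) for every
\(1<r<2\). We also show that for all large \(K\) the tangent space of the
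logistic family can fail to be a Chebyshev system, which answers a question
of Li.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The logistic distribution function \(\Lam(x)=1/(1+e^{-x})\), averaged over a
normal perturbation of its argument, gives the \emph{logistic-normal integral}
\begin{equation} \label{eq:integral}
    I(x,v)=\int_{-\infty}^{\infty}\Lam(x+\sqrt v\,z)\,\phi(z)\,dz,
\end{equation}
where \(\phi=\Phi'\) is the standard normal density. Its best known
approximation is the attenuation formula
\(I(x,v)\approx\Lam(x/\sqrt{1+c^2v})\), with a fixed constant \(c\). That
formula converts subject-specific into population-averaged coefficients in
longitudinal studies~\cite{zla}, and it moderates the predictions of Bayesian
classifiers~\cite{mackay}. It is the first member of the family of
\emph{logistic-scale mixtures}
\begin{equation} \label{eq:mixture}
    \Lam_K(x;w,s)=\sum_{i=1}^K w_i\,\Lam(s_ix),
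    \qquad w_i\in\R,\quad \sum_i w_i=1,\quad s_i>0,
\end{equation}
which are one-hidden-layer sigmoid networks without biases. A \emph{target}
\(F\) will mean either \(I(\cdot,v)\) for a fixed \(v>0\), or \(\Phi\), which is the
rescaled limit of \eqref{eq:integral} as \(v\to\infty\). We study
\[
    E_K^{(r)}=\inf_{(w,s)}\|F-\Lam_K(\cdot\,;w,s)\|_{L^r(\R)},
    \qquad 1\le r\le\infty .
\]

With normal atoms the corresponding approximation works very well. Since
\(\Lam\) is a continuous scale mixture of normal distribution
functions~\cite{andrews,stefanski}, Monahan and Stefanski~\cite{ms} could
approximate it by \(\sum_i w_i\Phi(s_ix)\) and integrate term by term.
Li~\cite{li} proved that the tangent space of that family is a Chebyshev (Haar)
system, and certified the minimax mixtures up to \(K=11\), where the error is
\(1.26\times10^{-11}\). Li also raised the logistic as a plausible further atom
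for the theory and left its status open~\cite[Remark~2.6]{li}. Two questions
follow. The structural one is whether \eqref{eq:mixture} has the Haar property.
The quantitative one is how many terms it needs for a given accuracy.

Both answers come from the Mellin transform of the atom,
\begin{equation} \label{eq:mellin}
    \int_0^\infty \Lam(-sx)\,x^{p-1}\,dx=s^{-p}\,\Gamma(p)\,\eta(p),
    \qquad \eta(p)=(1-2^{1-p})\,\zeta(p),\quad \Re p>0 .
\end{equation}
At a zero of \(\eta\) the transform of every mixture vanishes, whatever its
weights and scales, while the transform of the target in general does not. The
error must supply the difference. A small error can do so only by persisting
over a long range of \(\log x\), and covering that range takes many terms. The
relevant zeros are the nontrivial zeros of \(\zeta\) and the points
\(1+2\pi ij/\log2\) for integers \(j\ne0\).

The link between such kernels and \(\zeta\) is classical. It goes back to
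Wiener's Tauberian theorems~\cite{wiener}. Salem~\cite{salem} and
Levinson~\cite{levinson} used the logistic kernel itself to express zero-free
lines and strips as uniqueness and closure properties, and the Nyman--Beurling
criterion~\cite{beurling} does the same with fractional parts. These results
give no rates. In the Nyman--Beurling problem, B\'aez-Duarte, Balazard,
Landreau, and Saias~\cite{bbls} and Burnol~\cite{burnol} used zeros on the
critical line to bound the error from below in terms of the range of the
dilations. Our problem restricts only their number. The scales may coalesce or
escape and the weights may be arbitrarily large, and we know of no earlier
lower bound on the rate in that setting.

Root-exponential rates are also familiar, from rational approximation of
\(|x|\)~\cite{newman} and from exponential and Gaussian sums for powers and
cusps~\cite{bh,gauss}. There they reflect a singularity or an algebraic tail of
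the target. Our targets are entire and have exponentially small tails, and
normal atoms approximate them at a nearly geometric rate or better
(Section~\ref{sec:comparison}). The loss comes from the choice of atom.

This paper answers both questions. We write \(\Theta\in[\frac12,1]\) for the
supremum of the real parts of the zeros of \(\zeta\), so that the Riemann
hypothesis is the statement \(\Theta=\frac12\). There are four contributions.
\begin{enumerate}
    \item We prove that \(E_K^{(\infty)}=\exp(-K^{1/2+o(1)})\) for every target
        (Theorem~\ref{thm:uniform}). Accuracy \(e^{-N}\) thus costs
        \(N^{2+o(1)}\) logistic terms, against \(O(N\log N)\) normal terms.
    \item We show how the \(L^r\) rate depends on the zeros near the line
        \(\Re p=1/r\) (Theorem~\ref{thm:Lr}). For every target
        \(E_K^{(2)}=K^{-1/2+o(1)}\), and \(E_K^{(1)}\) stays away from zero
        (Corollary~\ref{cor:uncond}). For \(F=\Phi\), the Riemann hypothesis
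        is equivalent to fast convergence at every other exponent
        (Corollary~\ref{cor:RH}).
    \item We identify \(\Theta\) exactly within the uniform problem. For
        \(F=\Phi\) and \(\Theta<1\), a short mixture with error \(\eps\) needs a scale
        as small as \(\eps^{1/(1-\Theta)+o(1)}\), and needs none smaller
        (Theorem~\ref{thm:scale}).
    \item We prove that the Haar property fails for logistic atoms at all large
        \(K\) (Proposition~\ref{prop:haar}).
\end{enumerate}
A recent preprint~\cite{quasi} gives \(\Theta\le11/12\). None of our proofs uses
it, and we point out where it strengthens a conclusion. The main text outlines
the longer arguments, and the appendices prove them in full.

\section{The minimax logistic-scale mixture}
\label{sec:uniform}

This section treats the uniform norm. The target enters through
\[
    M(p)=\int_0^\infty(1-F(x))\,x^{p-1}\,dx .
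\]
We call \(F\) \emph{generic} if \(M(\rho)\ne0\) at every nontrivial zero \(\rho\) of
\(\zeta\). The target \(\Phi\) is generic, and so is \(I(\cdot,v)\) for all but
countably many \(v\) (Lemma~\ref{lem:target}). Throughout, \(c\) and \(C\) are
positive constants that may change from line to line. They may depend on the
target and on fixed exponents such as \(r\), but never on \(K\) or on the mixture.

\subsection{Root-exponential convergence}

\begin{theorem}[Minimax rate] \label{thm:uniform}
    For every target and all large \(K\),
    \[
        \exp\bigl(-C\sqrt{K\log K}\bigr)\le E_K^{(\infty)}
        \le\exp\bigl(-c\sqrt{K/\log K}\bigr).
    \]
    If \(\Theta<1\), the upper bound improves to \(\exp(-c\sqrt K)\).
\end{theorem}

\begin{proof}[Proof sketch]
    In the variable \(y=-\log s\), a mixing density for \(F\) would have transform
    \(Q=M/(\Gamma\eta)\). For the upper bound we cut \(Q\) off at height of order
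    \(N\), invert, and apply the trapezoidal rule with step of order \(1/N\). The
    classical zero-free region confines the density to an interval of length
    \(O(N\log N)\), and a zero-free strip to one of length \(O(N)\)
    (Appendix~\ref{app:upper}).

    For the lower bound, smooth the mixing measure of a mixture with error
    \(e^{-N}\) by a Gaussian of variance of order \(1/N\). The result has fewer than
    \(K\) zeros, and the target determines it up to a small remainder. Since \(Q\)
    grows exponentially along vertical lines, the smoothed measure is a wave of
    frequency of order \(N\) with a slowly varying amplitude. A pole of \(Q\) keeps
    that amplitude from being negligible on any window of length \(C\log N\) in
    an interval of length \(cN\). Each window then holds \(cN\) zeros, so
    \(K\ge cN^2/\log N\) (Appendix~\ref{app:osc}).
\end{proof}

Granting~\cite{quasi}, the improved upper bound holds outright, and the two
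bounds on \(\log E_K^{(\infty)}\) differ by a factor of order \(\sqrt{\log K}\).
We have not closed that gap in the uniform norm.

\subsection{The smallest scale}

Theorem~\ref{thm:uniform} is insensitive to the exact value of \(\Theta\). The
spread of the scales determines it.

\begin{theorem}[Exponent of the smallest scale] \label{thm:scale}
    Let \(\beta>0\).
    \begin{enumerate}
        \item[(a)] If \(\beta<1-\Theta\), then for every target and all small
            \(\eps\) there is a mixture with uniform error at most \(\eps\), with
            \(O(\log^2(1/\eps))\) terms, and with all scales at least
            \(\eps^{1/\beta}\).
        \item[(b)] Suppose that \(\beta>1-\Theta\) and \(F\) is generic, or that
            \(\beta>\frac12\) and \(F\) is any target. Then no sequence of mixtures
            with uniform errors at most \(\eps\to0\) and with \(\eps^{-o(1)}\) terms
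            has all scales at least \(\eps^{1/\beta}\).
    \end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:scale}. Unconditionally, near-minimax
mixtures therefore contain a slope of at most \(\eps^{2-o(1)}\). For \(F=\Phi\)
the critical exponent equals \(2\) exactly when the Riemann hypothesis holds.
This is a finite-mixture counterpart of the criteria of Riesz~\cite{riesz} and
of Hardy and Littlewood~\cite{hl}, which concern the decay of an inverse Mellin
transform containing \(1/\zeta\).

\subsection{Failure of the Haar property}

At a mixture with nonzero weights and distinct scales, the tangent space of
\eqref{eq:mixture} consists of the functions
\(\sum_i\{a_i\Lam(s_ix)+b_i\,x\Lam'(s_ix)\}\) with \(\sum_ia_i=0\). For normal
atoms a nonzero tangent vector has at most \(2K-2\) zeros in
\((0,\infty)\)~\cite[Theorem~2.2]{li}.

\begin{proposition}[Logistic tangent spaces are not Haar] \label{prop:haar}
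    There is a \(c>0\) such that, for every large \(K\) and suitable distinct scales,
    the tangent space contains a function with at least \((2+c)K\) sign changes
    in \((0,\infty)\).
\end{proposition}

The idea that a zero of the transform obstructs variation diminishing is
Schoenberg's~\cite{schoenberg}. We apply it to geometrically spaced scales.

\begin{proof}
    Put \(\omega=2\pi/\log2\), \(\Omega=(l+\frac12)\omega\) for a large integer \(l\),
    and \(h=2\pi/\Omega\). Let \(k_1(u)=e^u\Lam(-e^u)\) and
    \(k_2=k_1'-i(\omega-\Omega)k_1\). Poisson summation and \eqref{eq:mellin} give
    \[
        \sum_{j\in\mathbb Z}e^{i\omega jh}k_2(u-jh)
        =\frac{i\Omega}{h}\sum_{n\in\mathbb Z}(n+1)\,
        \Gamma(1-i\xi_n)\,\eta(1-i\xi_n)\,e^{i\xi_nu},
        \qquad \xi_n=\omega+n\Omega .
    \]
    The terms \(n=-1\) and \(n=0\) vanish. We have \(|1-2^{i\xi_1}|=2\) and
    \(|\zeta(1-i\xi_1)|\ge c/\log\Omega\), so by Stirling's formula the term
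    \(n=1\) has modulus at least \(ce^{-\pi\Omega/2}\). The other terms total
    \(O(\Omega^Ce^{-\pi\Omega})\). Fix \(l\) so that they amount to less than a
    third of the term \(n=1\).

    Now keep only \(1\le j\le K-1\) on the left. Since \(k_2\) decays exponentially,
    this changes the sum by less than a further third for \(C\le u\le Kh-C\). The
    real part then has at least \(Kh\xi_1/\pi-C=2K(1+\omega/\Omega)-C\) sign
    changes. After division by \(x=e^u\), it is a real combination of
    \(\Lam(-s_jx)\) and \(x\Lam'(s_jx)\) with \(s_j=e^{-jh}\). Add a multiple of
    \(\Lam(-s_Kx)\) that makes the coefficients of the first kind sum to zero.
    The result is a tangent vector, and it keeps those sign changes if \(s_K\) is
    large enough.
\end{proof}

\section{Structure beyond the uniform norm}
\label{sec:Lr}

The uniform norm corresponds to the line \(\Re p=0\) in \eqref{eq:mellin}, and
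the \(L^r\) norm to the line \(\Re p=1/r\). Lowering \(r\) from \(\infty\) to \(1\)
moves this line across the critical strip.

\begin{theorem}[Rates in \(L^r\)] \label{thm:Lr}
    Let \(F\) be a target, let \(1<r<\infty\), and let \(K\) be large.
    \begin{enumerate}
        \item[(a)] If \(\zeta\) has a zero \(\rho\) with \(\Re\rho=1/r\) and
            \(M(\rho)\ne0\), then
            \[
                c\,\Bigl(\frac1{K\log K}\Bigr)^{1-1/r}\le E_K^{(r)}
                \le C\,\Bigl(\frac{\log^3K}{K}\Bigr)^{1-1/r}.
            \]
            The upper bound holds without any hypothesis on the zeros.
        \item[(b)] If \(\zeta\) has no zero in some open vertical strip containing
            the line \(\Re p=1/r\), then
            \(\exp(-C\sqrt{K\log K})\le E_K^{(r)}\le\exp(-c\sqrt K)\).
        \item[(c)] If \(1<r<1/\Theta\), then
            \(\exp(-C\sqrt K)\le E_K^{(r)}\le\exp(-c\sqrt K)\).
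        \item[(d)] For almost every \(r\), we have
            \(E_K^{(r)}\le\exp(-cK^{1/3}/\log K)\).
    \end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
    One construction gives all the upper bounds. It removes the poles of \(Q\)
    near the line with narrow Gaussian notches (Appendix~\ref{app:upper}). The
    lower bound in (b) is the zero count of Theorem~\ref{thm:uniform}. In (c)
    the poles to the right of the line lie in one arithmetic progression, so
    windows of bounded length suffice (Appendix~\ref{app:osc}). For (a) we show
    that, however large the weights, only a range of \(\log x\) of length
    \(O(K\log K)\) is available to make up the value \(M(\rho)\). H\"older's
    inequality then gives the bound (Appendix~\ref{app:local}).
\end{proof}

Granting~\cite{quasi}, part (c) applies to \(1<r<12/11\) and part (b) to
\(r>12\). At two exponents classical information on the zeros is enough.

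\begin{corollary}[Least squares and \(L^1\)] \label{cor:uncond}
    For every target, \(E_K^{(2)}=K^{-1/2+o(1)}\) and \(\inf_KE_K^{(1)}>0\).
\end{corollary}

\begin{proof}
    By Lemma~\ref{lem:target}, \(M\) has no zeros of large height on the lines
    \(\Re p=\frac12\) and \(\Re p=1\). Hardy's theorem puts infinitely many zeros
    of \(\zeta\) on the first line, so Theorem~\ref{thm:Lr}(a) applies. On the
    second, take \(\rho=1+2\pi ij/\log2\) with \(j\) large. By \eqref{eq:mellin},
    every mixture satisfies
    \(0<|M(\rho)|=|\int_0^\infty(\Lam_K-F)\,x^{\rho-1}dx|\le\|F-\Lam_K\|_{L^1}\).
\end{proof}

\begin{corollary}[The Riemann hypothesis as a rate] \label{cor:RH}
    Let \(F=\Phi\), or any other generic target. The following are equivalent.
    \begin{enumerate}
        \item[(i)] The Riemann hypothesis holds.
        \item[(ii)] \(\log(1/E_K^{(r)})\asymp\sqrt K\) as \(K\to\infty\), for every
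            \(1<r<2\).
        \item[(iii)] \(E_K^{(r)}=O(1/K)\) for every \(1<r<2\).
        \item[(iv)] \(E_K^{(r)}=O(1/K)\) for every \(2<r<\infty\).
    \end{enumerate}
\end{corollary}

\begin{proof}
    Under (i), parts (c) and (b) of Theorem~\ref{thm:Lr} give the other three
    statements. If (i) fails, then by symmetry \(\zeta\) has a zero with real part
    in \((\frac12,1)\) and one with real part in \((0,\frac12)\). Part (a) then
    contradicts each of (ii), (iii), and (iv).
\end{proof}

\section{Comparison with alternative atoms}
\label{sec:comparison}

The lower bounds concern logistic atoms that share a centre. Changing the atom
or freeing the centres can remove the obstruction. We record two routine
applications of the trapezoidal rule to make the comparison precise.

\begin{proposition} \label{prop:compare}
    For large \(K\), some \(K\)-term normal-scale mixture approximates \(I(\cdot,v)\)
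    uniformly within \(\exp(-cK/\log K)\), with \(c\) independent of \(v\ge0\). Some
    linear combination of \(K\) functions \(\Lam(s(x-y_j))\) approximates \(\Phi\)
    uniformly within \(Ce^{-K/3}\).
\end{proposition}

\begin{proof}
    We have \(\Lam(x)=\int_0^\infty\Phi(sx)q(s)\,ds\), where \(q\) is the derivative
    of \(1-\sum_{n\in\mathbb Z}(-1)^ne^{-n^2/(2s^2)}\)~\cite{stefanski}. By this
    series and its Jacobi transform, \(e^yq(e^y)=O(\exp(-ce^{2|\Re y|}))\) for
    \(|\Im y|\le\pi/8\), where \(\Phi(e^yx)\) is bounded. The rule
    \eqref{eq:trap} with step \(1/T\), cut to \(|y|\le\log T\) and normalised, has
    \(O(T\log T)\) terms and error \(O(e^{-cT})\). Averaging as in
    \eqref{eq:integral} replaces each \(s\) by \(s/\sqrt{1+s^2v}\) and does not
    increase the error.

    For the second claim put \(W(y)=(2T)^{-1}\int_{-T}^T\phi(y+iu)\,du\). Its
    Fourier transform is \(e^{-\xi^2/2}\sinh(T\xi)/(T\xi)\), so
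    \(\Phi(x)=\int W(y)\Lam(\pi(x-y)/T)\,dy\). For \(|\Im y|\le T/2\) the integrand
    has modulus at most \(e^{9T^2/8}\phi(\Re y)\). The rule \eqref{eq:trap} with
    step \(1/T\), cut to \(|y|\le3T\), has at most \(6T^2+1\) terms and error
    \(O(e^{-2T^2})\).
\end{proof}

\section{Conclusions}
\label{sec:conc}

Adding terms to the attenuation formula improves its uniform error only at the
rate \(\exp(-K^{1/2+o(1)})\), even with optimal scales and signed weights. Up to
logarithms, logistic atoms need the square of the number of terms that suffices
with normal atoms, which gives a theoretical reason for the choice made by
Monahan and Stefanski. Under least squares the rate is algebraic. For the
normal target, the Riemann hypothesis says that \(r=2\) is the only exponent in
\((1,\infty)\) at which this happens.

Three questions are left open. One is whether
\(\log(1/E_K^{(\infty)})\) has exact order \(\sqrt K\), as its analogue does in
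Theorem~\ref{thm:Lr}(c). Another is the leading constant in that range of
exponents. The last is the power of \(\log K\) in the least-squares error.

\begin{appendices}
\numberwithin{equation}{section}

\section{Setup: The half-line, the transforms, and the zeta function}
\label{app:setup}

Write \(\sigma=1/r\), \(L(x)=\Lam(-x)\), and \(\bar F=1-F\), and let \(\|\cdot\|_r\) be
the norm of \(L^r(0,\infty)\). The error of \eqref{eq:mixture} is odd, so its
norm on \(\R\) is \(2^\sigma\|g-\bar F\|_r\), where
\begin{equation} \label{eq:g}
    g(x)=\sum_{i=1}^Kw_iL(s_ix).
\end{equation}
In constructions we may ignore the constraint \(\sum_iw_i=1\) and restore it
with one more term, of weight \(1-\sum_iw_i\). If \(r<\infty\), a large scale makes
the norm of that term as small as we wish. If \(r=\infty\), its weight is
\(2(\bar F(0)-g(0))\), so with scale \(1\) it at most doubles the error.

Put \(x=e^u\), \(s_i=e^{-y_i}\), \(k(u)=L(e^u)\), \(f(u)=\bar F(e^u)\), and
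\(\nu=\sum_iw_i\delta_{y_i}\). Then \(\|g-\bar F\|_r=\|k*\nu-f\|\), where \(\|a\|\)
denotes the \(L^r(\R)\) norm of \(e^{\sigma u}a(u)\). With
\(\hat a(p)=\int a(u)e^{pu}du\) we have \(\hat k=\Gamma\eta\) and \(\hat f=M\). Set
\[
    m=M/\Gamma,\qquad Q=m/\eta .
\]
We always write \(t=\Im p\), \(\tau=|t|+2\), and \(\gamma=\Im\rho\), and
\(\int_{(\sigma)}\) is an upward integral along \(\Re p=\sigma\).

We use the following classical facts~\cite[Chapters 2--5, 9, and 10]{titchmarsh}.
The nontrivial zeros are symmetric under \(\rho\mapsto1-\rho\). They satisfy
\(|\gamma|>14\) and \(\Re\rho\ge c/\log|\gamma|\), and \(O(\log\tau)\) of them,
counted with multiplicity, have \(|\gamma-t|\le1\). The entire function \(\eta\)
grows at most polynomially in each vertical strip. We have
\(1/\zeta(1+it)=O(\log\tau)\), and hence \(|1/\eta(it)|\le\tau^C\) by the
functional equation. Finally, by~\cite[Theorem~9.6(B)]{titchmarsh},
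\begin{equation} \label{eq:zeta}
    |1/\zeta(p)|\le\tau^C\prod_{|\gamma-t|\le1}|p-\rho|^{-1},
    \qquad -\tfrac12\le\Re p\le2 .
\end{equation}

We also use the error bound for the trapezoidal rule~\cite[Section~5]{tw}. If
\(a\) is holomorphic on \(|\Im y|\le d\) and decays exponentially at both ends of
that strip, then
\begin{equation} \label{eq:trap}
    \Bigl|h\sum_{j\in\mathbb Z}a(jh)-\int_\R a\Bigr|
    \le\frac1{e^{2\pi d/h}-1}\sum_\pm\int_\R|a(y\pm id)|\,dy .
\end{equation}

\begin{lemma}[The transform of the target] \label{lem:target}
    The function \(m\) is holomorphic on \(-\frac12\le\Re p\le2\), and there
    \(|m(p)|\le\tau^Ce^{\pi|t|/4}\). For each fixed \(0<\beta\le1\) and all large
    \(t\),
    \begin{equation} \label{eq:mlower}
        |m(\beta+it)|\ge\exp(\pi t/4-C\sqrt t).
    \end{equation}
    The target \(\Phi\) is generic, and \(I(\cdot,v)\) is generic for all but
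    countably many \(v\).
\end{lemma}

\begin{proof}
    Let \(X\) have distribution function \(F\), so that \(M(p)=\E|X|^p/(2p)\). A
    logistic variable is a standard normal variable times an independent
    \(S>0\) with all positive moments finite~\cite{andrews,stefanski}. Hence
    \[
        m(p)=\frac{2^{p/2}\,\Gamma((p+1)/2)}{2\sqrt\pi\,\Gamma(p+1)}\,
        \E(v+S^2)^{p/2},
    \]
    with the last factor absent when \(F=\Phi\). Stirling's formula gives the
    upper bound, and all the claims for \(\Phi\) follow. For fixed \(\rho\) the last
    factor is analytic in \(v>0\) and asymptotic to \(v^{\rho/2}\) as \(v\to\infty\),
    so it has only countably many zeros in \(v\).

    It remains to prove \eqref{eq:mlower} for \(I(\cdot,v)\). Now \(X\) has
    characteristic function \(\varphi(\xi)=e^{-v\xi^2/2}\pi\xi/\sinh(\pi\xi)\).
    For \(p=\beta+it\), the usual formula for absolute moments reads
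    \[
        m(p)=\frac{\sin(\pi p/2)}{\pi}\int_0^\infty(1-\varphi(\xi))\,
        \xi^{-p-1}\,d\xi .
    \]
    Let \(\xi_0=e^{-i\pi/4}\sqrt{t/v}\). Deform the path to \(\xi=\xi_0e^{z}\), where
    \(z=a+ib\), \(a\in\R\), and \(b=\frac14\max(-1,\min(a,1))\). This path stays in
    \(\Re\xi>0\) and ends inside \(|\arg\xi|<\pi/4\), so the deformation is valid.
    For \(a\le-1\) we have \(|\xi^{-it}|=e^{-\pi t/4-t/4}\) and
    \(|1-\varphi|\le Ce^{t/20}\min(1,|\xi|^2)\). That part of the integral is
    therefore \(O(e^{-\pi t/4-t/5})\). So is the integral of \(\xi^{-p-1}\) over
    \(a\ge-1\), by its antiderivative.

    On \(a\ge-1\) we have \(\Re\xi\ge c\sqrt t\), so what is left equals
    \(-2\pi\xi_0^{1-p}e^{it/2-\pi\xi_0}\) times
    \[
        \int_{a\ge-1}\exp\Bigl\{\frac{it}2(e^{2z}-1-2z)-\pi\xi_0(e^z-1)
        +(1-\beta)z\Bigr\}(1+o(1))\,dz,
    \]
    with a uniform \(o(1)\). The first term in the exponent has real part
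    \(-\frac t2(e^{2a}\sin2b-2b)\le-cta^2\). The other two have real part at most
    \(C\sqrt t\,|a|\). Substitute \(a=a'/\sqrt t\). By dominated convergence,
    \(\sqrt t\) times the integral tends to a convergent Gaussian integral with
    quadratic term \(i(1+i/4)^2a'^2\), and such an integral is nonzero. Since
    \(|\xi_0^{-it}|=e^{-\pi t/4}\) and \(|\sin(\pi p/2)|\asymp e^{\pi t/2}\), we
    obtain \eqref{eq:mlower}.
\end{proof}

\section{Upper bound: Deconvolution with notches}
\label{app:upper}

One estimate yields every upper bound in Theorems~\ref{thm:uniform}
and~\ref{thm:Lr}.

\begin{proposition} \label{prop:upper}
    Fix \(0\le\sigma<1\). Let \(\delta>0\) be small enough, let
    \(T\ge\log(1/\delta)\), and put \(U=T+\log T\log(1/\delta)\). Let \(Z\) be the
    multiset of nontrivial zeros with \(|\Re\rho-\sigma|\le2\delta\). If
    \(K\ge CU^2/\delta\), then
    \begin{equation} \label{eq:upper}
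        E_K^{(r)}\le C\delta^{-2}e^{-T/2}
        +C\delta^{1-\sigma}\sum_{\rho\in Z}e^{-|\gamma|/2},
    \end{equation}
    with constants independent of \(\delta\) and \(T\).
\end{proposition}

\begin{proof}
    We work in the strip \(|\Re p-\sigma|\le\delta\). For small \(\delta\) it stays
    away from \(\Re p=1\), and also from \(p=0\) when \(\sigma>0\). Define
    \[
        \chi_T(p)=\frac1{\sqrt\pi}\int_{-2T}^{2T}e^{(p-i\xi)^2}d\xi,\qquad
        \Pi(p)=\prod_{\rho\in Z}\bigl(1-e^{(p-\rho)^2/\delta^2}\bigr),\qquad
        \chi=\chi_T\Pi .
    \]
    In the strip \(|\chi_T|\le Ce^{-(|t|-2T)_+^2}\), and \(|1-\chi_T|\le Ce^{-T^2}\)
    for \(|t|\le T\). Each exponential in \(\Pi\) has modulus at most
    \(e^{9-(t-\gamma)^2/\delta^2}\), and these moduli sum to \(O(\log\tau)\). Every
    subproduct of \(\Pi\) is thus at most \(\tau^C\) in modulus, and
    \begin{equation} \label{eq:notch}
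        |1-\Pi(p)|\le\tau^C\sum_{\rho\in Z}e^{-(t-\gamma)^2/\delta^2}.
    \end{equation}
    The factor belonging to \(\rho\) has modulus at most \(C|p-\rho|/\delta\), and the
    zeros outside \(Z\) are at distance at least \(\delta\) from the strip. By
    \eqref{eq:zeta}, \(\Pi/\eta\) is holomorphic in the strip, with modulus at
    most \(\tau^{C\log(1/\delta)}\le e^{CU+C\tau}\).

    Set \(W(y)=(2\pi i)^{-1}\int_{(\sigma)}Q(p)\chi(p)e^{-py}dp\). This function is
    entire and real on \(\R\). Moving the line to \(\Re p=\sigma\pm\delta\) gives
    \begin{equation} \label{eq:W}
        |W(y)|\le e^{CU}e^{-\sigma\Re y-\delta|\Re y|},\qquad|\Im y|\le1 .
    \end{equation}

    The transform of \(f-k*W\) is \(M(1-\chi)\) for \(\sigma<\Re p<\sigma+\delta\). By
    Lemma~\ref{lem:target}, \(|pM(p)|\le\tau^Ce^{-\pi|t|/4}\). Together with
    \(1-\chi=(1-\chi_T)+\chi_T(1-\Pi)\) and \eqref{eq:notch}, this bounds the
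    integral of \(|M(1-\chi)|\) over either edge of the strip by
    \[
        D=C\delta^{-1}e^{-T/2}+C\delta\sum_{\rho\in Z}e^{-|\gamma|/2}.
    \]
    Invert along the right edge for \(u\ge0\) and along the left edge for \(u<0\).
    If \(\sigma>0\), this gives \(e^{\sigma u}|f-k*W|(u)\le De^{-\delta|u|}\). If
    \(\sigma=0\), the pole of \(M\) adds \((1-\chi(0))/2=O(D)\) for \(u<0\). In both cases
    \(\|f-k*W\|\le C\delta^{-\sigma}D\), which is within \eqref{eq:upper}.

    It remains to discretise. Since \(1<\pi/2\), we have
    \(|k(u)|\le C\exp(-ce^{\Re u})\) for \(|\Im u|\le1\). Apply \eqref{eq:trap} with
    \(d=1\) to \(y\mapsto W(y)k(u-y)\), and drop the nodes with \(|jh|>Y\). By
    \eqref{eq:W} and Minkowski's inequality, for \(h\le1\),
    \[
        \Bigl\|k*W-h\sum_{|jh|\le Y}W(jh)\,k(\cdot-jh)\Bigr\|
        \le e^{CU}\delta^{-1}\bigl(e^{-2\pi/h}+e^{-\delta Y}\bigr).
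    \]
    This is at most \(e^{-T}\) when \(1/h\) and \(\delta Y\) equal a large constant
    multiple of \(U\). The number of nodes is then \(O(U^2/\delta)\).
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:uniform}
and~\ref{thm:Lr}]
    If a strip around \(\Re p=\sigma\) is zero-free, fix \(\delta\) so that \(Z\) is
    empty. Then \(O(T^2)\) terms give error \(O(e^{-T/2})\). This covers parts (b)
    and (c) of Theorem~\ref{thm:Lr}, and Theorem~\ref{thm:uniform} when
    \(\Theta<1\).

    For \(\sigma=0\) in general, take \(\delta=c/\log T\). Every zero in \(Z\) then has
    \(|\gamma|>T\), so \(O(T^2\log T)\) terms give error \(O(e^{-T/3})\).

    For part (a), take \(T=6\log(1/\delta)\). The sum in \eqref{eq:upper} is
    bounded, so \(O(\delta^{-1}\log^3(1/\delta))\) terms give error
    \(O(\delta^{1-\sigma})\).

    For part (d), note that \(\sum_\rho(|\gamma|\log^3|\gamma|)^{-1}\) converges. By
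    the Borel--Cantelli lemma, almost every \(\sigma\) admits a \(c>0\) with
    \(|\Re\rho-\sigma|\ge3c/(|\gamma|\log^3|\gamma|)\) for all \(\rho\). With
    \(\delta=c/(T\log^3T)\), every zero in \(Z\) has \(|\gamma|>T\), and
    \(O(T^3\log^3T)\) terms give error \(O(e^{-T/3})\).
\end{proof}

\section{Lower bound: Forced oscillation of the mixing measure}
\label{app:osc}

This appendix proves the root-exponential lower bounds. Counting sign changes
after a smoothing that cannot create them is a standard device, used for the
error term of the prime number theorem by Kaczorowski~\cite{kaczorowski}. Here
the smoothing is tuned to select a frequency that grows with the accuracy. We
first show that an amplitude of moderate growth cannot cancel a fast phase.

\begin{lemma}[Zeros of a modulated wave] \label{lem:wave}
    Let \(A\) be holomorphic on \(|z|\le4d\), with \(A(0)\ne0\) and
    \(|A|\le e^J|A(0)|\), where \(J\ge1\). Then for \(T>0\) the function
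    \(\Re(A(y)e^{-iTy})\) has at least \(2dT/\pi-4J\) distinct zeros in \([-d,d]\).
\end{lemma}

\begin{proof}
    By Jensen's formula, \(A\) has \(n\le J/\log2\) zeros \(z_j\) in \(|z|\le2d\). Put
    \(B(z)=\prod_j(1-z/z_j)\). Since \(|B|\ge1\) on \(|z|=4d\), we can write
    \(A=A(0)Be^{\Psi}\) on \(|z|\le2d\), with \(\Psi(0)=0\) and \(\Re\Psi\le J\). The
    Borel--Carath\'eodory inequality gives \(|\Psi|\le2J\) on \(|z|\le d\).

    Divide \(A(y)e^{-iTy}\) by the factors of \(B\) with real \(z_j\), which are real
    on the axis. The quotient has no zeros on \([-d,d]\), and its argument falls
    by at least \(2dT-\pi n-4J\) across that interval. Its real part therefore
    vanishes at least \(2dT/\pi-n-4J/\pi-1\ge2dT/\pi-4J\) times.
\end{proof}

\begin{proposition} \label{prop:osc}
    Let \(0\le\sigma<1\), and suppose that \(|1/\eta(\sigma+it)|\le\tau^C\) for all
    \(t\). If \(N\) is large and a real measure \(\nu\) with \(K\) atoms satisfies
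    \(\|k*\nu-f\|\le e^{-N}\), then \(K\ge cN^2/\log N\). If also \(\sigma>\Theta\),
    then \(K\ge cN^2\).
\end{proposition}

The hypothesis holds for \(\sigma=0\), and by \eqref{eq:zeta} it holds inside any
zero-free strip. The proposition therefore gives the lower bounds in
Theorem~\ref{thm:uniform} and in parts (b) and (c) of Theorem~\ref{thm:Lr}.

\begin{proof}
    Let \(T\) be the largest multiple of \(2\pi/\log2\) with \(7T\le N\), so that
    \(\rho=1+iT\) is a zero of \(1-2^{1-p}\) and of \(\eta\). Let \(G\) be the centred
    normal density with \(\hat G(p)=e^{\pi p^2/(8T)}\), and put \(P=\nu*G\). The
    quotient \(P/G\) is a real exponential sum with at most \(K\) terms. Unless it
    vanishes identically, \(P\) therefore has at most \(K-1\) real zeros. We bound
    their number from below.

    \smallskip\noindent\emph{Step 1: The target determines \(P\).}
    Define the entire functions
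    \[
        P_0(z)=\frac1{2\pi i}\int_{(\sigma)}Q\hat G\,e^{-pz}dp,\qquad
        \kappa(z)=\frac1{2\pi i}\int_{(\sigma)}\frac{\hat G}{\Gamma\eta}\,
        e^{-pz}dp .
    \]
    For \(|b|\le1\), the function \(e^{bt}\hat G/(\Gamma\eta)\) on \(\Re p=\sigma\) and
    its first two derivatives in \(t\) are bounded by
    \(\tau^C\exp\{(1+\pi/2)|t|-\pi t^2/(8T)\}\). Two integrations by parts give
    \[
        |e^{\sigma z}\kappa(z)|\le Ce^{5T}/(1+|\Re z|^2),\qquad|\Im z|\le1 .
    \]
    We have \(k*\kappa=G\) and \(f*\kappa=P_0\). For \(\sigma>0\) this follows by
    comparing transforms. For \(\sigma=0\) one compares the transforms of the
    derivatives and notes that both sides tend to zero at \(+\infty\). Hence
    \(P-P_0=(k*\nu-f)*\kappa\), and H\"older's inequality yields
    \begin{equation} \label{eq:noise}
        |e^{\sigma z}(P-P_0)(z)|\le Ce^{-2T},\qquad|\Im z|\le1 .
    \end{equation}

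    \smallskip\noindent\emph{Step 2: \(P\) is a modulated wave.}
    On \(\Re p=\sigma\), Lemma~\ref{lem:target} gives
    \[
        |Q\hat G|\le\tau^Ce^{\pi T/8}e^{-\pi(|t|-T)^2/(8T)} .
    \]
    In particular \(|e^{\sigma y}P_0(y)|\le T^Ce^{\pi T/8}\) on \(\R\). Set
    \[
        A(z)=e^{-\pi T/8}\Bigl\{\frac1\pi\int_0^\infty(Q\hat G)(\sigma+it)\,
        e^{-i(t-T)z}dt+e^{(\sigma+iT)z}(P-P_0)(z)\Bigr\}.
    \]
    Conjugate symmetry of \(Q\hat G\), the bound above, and \eqref{eq:noise} give,
    for real \(y\) and \(|b|\le1\),
    \begin{equation} \label{eq:A}
        e^{\sigma y-\pi T/8}P(y)=\Re\bigl(A(y)e^{-iTy}\bigr),\qquad
        |A(y+ib)|\le T^Ce^{2Tb^2/\pi}.
    \end{equation}

    \smallskip\noindent\emph{Step 3: The amplitude is not negligible on any
    window.}
    Let \(\eta_*(p)=1-2^{1-p}\) if \(\sigma>\Theta\), and \(\eta_*=\eta\) otherwise. In
    either case \(\eta_*/\eta\) is holomorphic and at most \(\tau^C\) in modulus on
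    \(\sigma\le\Re p\le2\), by \eqref{eq:zeta}. Its value at \(\rho\) has modulus at
    least \(T^{-C}\). Let \(\psi\) have the entire transform
    \[
        \hat\psi(p)=\frac{\eta_*(p)}{p-\rho}\,e^{(p-\rho)^2/T}.
    \]
    Inversion on \(\Re p=\sigma\) gives \(|e^{\sigma u}\psi(u)|\le T^C\). On the lines
    \(\Re p=\pm T\) we have \(|1-2^{1-p}|\le2^{T+2}\), and
    \(|\eta(p)|\le(T+|t|)^{CT}\) by the functional equation. Inversion on those
    lines gives \(|\psi(u)|\le e^{T(\ell/2-|u|)}\), where \(\ell\ge4\) is a constant
    if \(\sigma>\Theta\), and \(\ell=C\log T\) otherwise. Thus
    \begin{equation} \label{eq:psitail}
        \int_{|u|>\ell}e^{\sigma u}|\psi(u)|\,du\le e^{-T}.
    \end{equation}

    In \((P_0*\psi)(y)=(2\pi i)^{-1}\int_{(\sigma)}Q\hat G\hat\psi\,e^{-py}dp\), move
    the line to \(\Re p=2\). The only pole crossed is \(\rho\), so
    \[
        (P_0*\psi)(y)=-m(\rho)\,\hat G(\rho)\,(\eta_*/\eta)(\rho)\,e^{-\rho y}
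        +O\bigl(T^Ce^{\pi T/8-2y}\bigr).
    \]
    By \eqref{eq:mlower}, the first term has modulus at least
    \(\exp(\pi T/8-y-C\sqrt T)\). Fix \(\theta=10^{-4}\) and let
    \(\theta T/2\le y\le\theta T\). The first term then dominates, and
    \[
        e^{\sigma y}|(P_0*\psi)(y)|\ge\exp(\pi T/8-\theta T-C\sqrt T).
    \]
    By \eqref{eq:psitail} and Step 2, the part of this weighted convolution with
    \(|u|>\ell\) is at most \(T^Ce^{\pi T/8-T}\). Hence some \(y_0\) with
    \(|y_0-y|\le\ell\) has \(e^{\sigma y_0}|P_0(y_0)|\ge2e^{\pi T/8-2\theta T}\). By
    \eqref{eq:noise} and \eqref{eq:A}, it satisfies
    \(|A(y_0)|\ge e^{-2\theta T}\), and also \(P(y_0)\ne0\).

    \smallskip\noindent\emph{Step 4: The count.}
    Let \(y\) run through \([\theta T/2,\theta T]\) in steps of \(2\ell+1\). Step 3
    provides at least \(cT/\ell\) points \(y_0\), at mutual distance at least \(1\).
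    Apply Lemma~\ref{lem:wave} to \(e^{-iTy_0}A(y_0+z)\) with \(d=\sqrt\theta\). Since
    \(2+32/\pi<13\), \eqref{eq:A} allows \(J=13\theta T\). So \(P\) has at least
    \((2\sqrt\theta/\pi-52\theta)T\ge T/1000\) zeros within \(1/100\) of each \(y_0\).
    As \(P\not\equiv0\), we conclude that \(K\ge cT^2/\ell\).
\end{proof}

\section{Lower bound: Localisation and zeros on the line}
\label{app:local}

When \(\eta\) vanishes on \(\Re p=\sigma\), the deconvolution of
Appendix~\ref{app:osc} is unavailable. We show instead that a mixture is small
away from its own scales, relative to its norm and whatever its weights.

\begin{lemma}[Localisation] \label{lem:local}
    Let \(g\) be as in \eqref{eq:g}, with real weights and \(0<a\le s_i\le b\). For
    \(1\le r\le\infty\) and \(x>0\),
    \begin{align}
        |g(x)|&\le C(Kb)^\sigma\|g\|_r, \label{eq:loc1}\\
        |g(x)|&\le CK^{5/2}a^\sigma(ax)^{-3/2}e^{-ax/(2K)}\|g\|_r .
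        \label{eq:loc2}
    \end{align}
\end{lemma}

\begin{proof}
    For \eqref{eq:loc1}, rescale so that \(b=1\), and put
    \(V(x)=\sum_iw_is_ix/(s_i^2x^2+\pi^2)\). The partial fractions of \(\tanh\) give
    \[
        g(x)=g(0)-2\sum_{n=1,3,5,\dots}n^{-1}V(x/n).
    \]
    Since \(3^{-2}+5^{-2}+\dots<\frac14\), it follows that
    \(\|V'\|_\infty\le\|g'\|_\infty\) and \(\|g''\|_\infty\le C\|V''\|_\infty\). The
    even rational function \(V'\) has at most \(2K\) poles in each of the upper and
    lower half-planes, counted with multiplicity, all at distance at least
    \(\pi\) from \(\R\). Cancel them with Blaschke factors and apply the maximum
    principle. For \(|\Im z|\le1/K\) this gives
    \[
        |V'(z)|\le\Bigl(\frac{\pi+1/K}{\pi-1/K}\Bigr)^{2K}\|V'\|_\infty
        \le C\|V'\|_\infty .
    \]
    By Cauchy's estimate, \(\|g''\|_\infty\le CK\|g'\|_\infty\). Landau's inequality
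    \(\|g'\|_\infty^2\le4\|g\|_\infty\|g''\|_\infty\) then gives
    \(\|g'\|_\infty\le CK\|g\|_\infty\). So \(|g|\ge\frac12\|g\|_\infty\) on an
    interval of length \(c/K\), which proves \eqref{eq:loc1}.

    For \eqref{eq:loc2}, rescale so that \(a=1\). Put \(\lambda=1/(2K)\),
    \(H(x)=\sum_iw_ie^{-s_ix}\), \(H_1(x)=e^{\lambda x}H(x)\), and
    \(B=\sup_{x>0}x^{3/2}|H_1(x)|\). From \(g(x)=\sum_{n\ge1}(-1)^{n-1}H(nx)\) we get
    \begin{equation} \label{eq:gB}
        |g(x)|\le CBx^{-3/2}e^{-\lambda x},
    \end{equation}
    so it suffices to bound \(B\). We combine three estimates.

    First, the Mellin transform of \(g\) is \(\eta\) times that of \(H\), and
    \(|\eta|\ge c\) on \(\Re p=\frac32\). By Plancherel's theorem,
    \(\|xH\|_2\le C\|xg\|_2\).

    Second, the Laplace transform of \(xH\) is \(\sum_iw_i(z+s_i)^{-2}\). Its product
    with \(\prod_i(z+s_i)^2/(z-s_i)^2\) lies in the Hardy space \(H^2\) of the left
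    half-plane and has the same modulus on the imaginary axis. Comparing the
    \(L^2\) norms on \(\Re z=-\lambda\) and \(\Re z=0\) gives
    \[
        \|xH_1\|_2\le\Bigl(\frac{1+\lambda}{1-\lambda}\Bigr)^{2K}\|xH\|_2
        \le9\|xH\|_2 .
    \]

    Third, Borwein and Erd\'elyi~\cite{be} proved that the derivative of a real
    \(K\)-term exponential sum at the centre of an interval of half-length \(d\) is
    at most \(2K/d\) times the maximum modulus of the sum on that interval. With
    \(d=x/2\) this yields \(|(x^{3/2}H_1)'|\le CKB/x\). So \(x^{3/2}|H_1|\ge B/2\) on
    an interval of logarithmic length \(c/K\), and \(B^2\le CK\|xH_1\|_2^2\).

    These estimates, \eqref{eq:gB}, and H\"older's inequality give
    \[
        B^2\le CK\int_0^\infty x^2g^2dx
        \le CKB\int_0^\infty|g|\,x^{1/2}e^{-\lambda x}dx
        \le CK^{5/2}B\|g\|_r . \qedhere
    \]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:Lr}(a)]
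    Let \(\eps=\|g-\bar F\|_r\). We may assume \(\eps\le1\), so that \(\|g\|_r\le C\).
    Put \(\mu=\min(\sigma,\frac12)\) and \(R=K^{3/\mu}\). By the pigeonhole principle
    there are \(b\) and \(1/a\) in \(\{R,R^3,\dots,R^{2K+1}\}\) such that no scale lies
    in \((b/R,bR)\) or in \((a/R,aR)\). Write \(g=g_1+g_2+g_3\), where the three parts
    have scales in \([bR,\infty)\), \([aR,b/R]\), and \((0,a/R]\). Assign to them the
    intervals \(J_1=(0,1/b)\), \(J_2=[1/b,1/a]\), and \(J_3=(1/a,\infty)\).

    If \(x\) lies outside \(J_i\), at logarithmic distance \(d\) from it, then
    Lemma~\ref{lem:local} gives
    \(x^\sigma|g_i(x)|\le CK^{5/2}(Re^d)^{-\mu}\|g_i\|_r\). On integrating, with
    \(\alpha=CK^{-1/2}\),
    \[
        \|g_i\|_{L^r(J_i^c)}+\int_{J_i^c}|g_i|\,x^{\sigma-1}dx\le\alpha\|g_i\|_r .
    \]
    Hence \(\|g_i\|_r\le\|g\|_r+\alpha\sum_j\|g_j\|_r\) for each \(i\), and so
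    \(\sum_j\|g_j\|_r\le C\) for large \(K\).

    By \eqref{eq:mellin}, \(M(\rho)=\int_0^\infty(\bar F-g_2)x^{\rho-1}dx\). On \(J_2\)
    we substitute \(\bar F-g_2=(\bar F-g)+g_1+g_3\) and apply H\"older's inequality
    to the first summand. The result is
    \[
        |M(\rho)|\le\eps\,\{\log(b/a)\}^{1-\sigma}+C\alpha
        +\int_{J_2^c}\bar F\,x^{\sigma-1}dx .
    \]
    The last two terms tend to zero as \(K\to\infty\), since
    \(J_2\supset[1/R,R]\). As \(\log(b/a)\le CK\log K\) and \(M(\rho)\ne0\), we obtain
    \(\eps\ge c(K\log K)^{-(1-\sigma)}\).
\end{proof}

\section{The smallest scale}
\label{app:scale}

Here \(r=\infty\) and \(\sigma=0\). The sharp truncation of
Appendix~\ref{app:upper} would lose the exponent, because of the factor
\(e^{CU}\) in \eqref{eq:W}. A smooth truncation avoids that loss.

\begin{proof}[Proof of Theorem~\ref{thm:scale}(a)]
    Choose \(\beta<b<1-\Theta\). By \eqref{eq:zeta} and Lemma~\ref{lem:target}, \(Q\)
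    is holomorphic on \(|\Re p|\le b\), with \(|Q|\le Ce^{|t|}\) there. Let
    \(T=3\log(1/\eps)\), and form \(W\) as in Proposition~\ref{prop:upper} with a
    fixed \(\delta\) for which \(Z\) is empty. Then \(\|f-k*W\|=o(\eps)\), and
    \(|W(y)|\le e^{CT-b|\Re y|}\) for \(|\Im y|\le1\).

    Split \(W=W_0+W_1\), where \(W_1(y)=W(y)\Phi(y-Y)\) and \(Y>0\). For
    \(|\Re p|\le b/2\),
    \[
        \hat W_1(p)=\frac1{2\pi i}\int_{(b)}Q(z)\chi_T(z)\,
        \frac{e^{(p-z)Y+(p-z)^2/2}}{z-p}\,dz .
    \]
    Thus \(|\hat W_1(p)|\le Ce^{(\Re p-b)Y+|t|}\), with \(C\) independent of \(T\) and
    \(Y\). Since \(\pi/2>3/2\), it follows that
    \(|p\,\hat k(p)\hat W_1(p)|\le Ce^{(\Re p-b)Y-|t|/2}\). Invert along
    \(\Re p=b/2\) for \(u\ge Y\). For \(u<Y\), invert along \(\Re p=-b/2\) and add the
    residue \(\hat W_1(0)/2\). This gives \(\|k*W_1\|\le Ce^{-bY}\), which is at most
    \(\eps/4\) for \(Y=b^{-1}\log(1/\eps)+C\).

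    For \(|\Im y|\le1\), the remaining part \(W_0(y)=W(y)\Phi(Y-y)\) has modulus at
    most \(\exp\{CT-b|\Re y|-\frac12(\Re y-Y)_+^2\}\). Discretise it as before, with
    \(1/h=C'T\), and keep the nodes with \(-C'T\le jh\le Y+C'\sqrt T\). For a large
    constant \(C'\) the added error is \(o(\eps)\). There are \(O(T^2)\) nodes, and all
    scales are at least \(e^{-Y-C'\sqrt T}\ge\eps^{1/\beta}\) for small \(\eps\).
    Restoring the unit sum at most doubles the error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scale}(b)]
    There is a nontrivial zero \(\rho\) with \(\beta_0=\Re\rho<\beta\) and
    \(M(\rho)\ne0\). In the first case this holds because the real parts have
    infimum \(1-\Theta\). In the second it follows from Hardy's theorem and
    \eqref{eq:mlower}. Suppose that all scales are at least \(a=\eps^{1/\beta}\).
    Choose \(\beta_0<\beta_1<\beta\), and split
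    \(M(\rho)=\int_0^\infty(\bar F-g)x^{\rho-1}dx\) at \(X=\eps^{-1/\beta_1}\). Since
    \(\|g\|_\infty\le1\) for small \(\eps\), \eqref{eq:loc2} gives
    \[
        |M(\rho)|\le\frac{\eps X^{\beta_0}}{\beta_0}
        +\int_X^\infty\bar F\,x^{\beta_0-1}dx
        +CK^{5/2}a^{-\beta_0}e^{-aX/(2K)} .
    \]
    The first two terms tend to zero with \(\eps\). So does the third, because
    \(aX\) is a fixed negative power of \(\eps\) and \(K=\eps^{-o(1)}\). This
    contradicts \(M(\rho)\ne0\).
\end{proof}

\end{appendices}

\begin{thebibliography}{99}

\bibitem{zla} S.~L. Zeger, K.-Y. Liang, and P.~S. Albert. Models for
longitudinal data: a generalized estimating equation approach.
\emph{Biometrics}, 44:1049--1060, 1988.

\bibitem{mackay} D.~J.~C. MacKay. The evidence framework applied to
classification networks. \emph{Neural Computation}, 4:720--736, 1992.

\bibitem{andrews} D.~F. Andrews and C.~L. Mallows. Scale mixtures of normal
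distributions. \emph{J. Roy. Statist. Soc. Ser. B}, 36:99--102, 1974.

\bibitem{stefanski} L.~A. Stefanski. A normal scale mixture representation of
the logistic distribution. \emph{Statist. Probab. Lett.}, 11:69--70, 1991.

\bibitem{ms} J.~F. Monahan and L.~A. Stefanski. Normal scale mixture
approximations to \(F^*(z)\) and computation of the logistic-normal integral. In
N.~Balakrishnan, editor, \emph{Handbook of the Logistic Distribution}, pages
529--540. Marcel Dekker, 1992.

\bibitem{li} R.~Li. Certified minimax normal-scale mixtures for the
logistic-normal integral. arXiv:2611.32270, 2026.

\bibitem{wiener} N.~Wiener. Tauberian theorems. \emph{Ann. of Math.},
33:1--100, 1932.

\bibitem{salem} R.~Salem. Sur une proposition \'equivalente \`a l'hypoth\`ese
de Riemann. \emph{C. R. Acad. Sci. Paris}, 236:1127--1128, 1953.

\bibitem{levinson} N.~Levinson. On closure problems and the zeros of the
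Riemann zeta function. \emph{Proc. Amer. Math. Soc.}, 7:838--845, 1956.

\bibitem{beurling} A.~Beurling. A closure problem related to the Riemann
zeta-function. \emph{Proc. Natl. Acad. Sci. USA}, 41:312--314, 1955.

\bibitem{bbls} L.~B\'aez-Duarte, M.~Balazard, B.~Landreau, and E.~Saias. Notes
sur la fonction \(\zeta\) de Riemann, 3. \emph{Adv. Math.}, 149:130--144, 2000.

\bibitem{burnol} J.-F. Burnol. A lower bound in an approximation problem
involving the zeros of the Riemann zeta function. \emph{Adv. Math.},
170:56--70, 2002.

\bibitem{newman} D.~J. Newman. Rational approximation to \(|x|\).
\emph{Michigan Math. J.}, 11:11--14, 1964.

\bibitem{bh} D.~Braess and W.~Hackbusch. Approximation of \(1/x\) by exponential
sums in \([1,\infty)\). \emph{IMA J. Numer. Anal.}, 25:685--697, 2005.

\bibitem{gauss} Sharp Gaussian approximation on the line. arXiv:2612.31705,
2026.

\bibitem{quasi} OpenAI. The quasi-Riemann hypothesis (alternate 11/12 proof).
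Preprint, \url{github.com/openai/math}, October 2026.

\bibitem{riesz} M.~Riesz. Sur l'hypoth\`ese de Riemann. \emph{Acta Math.},
40:185--190, 1916.

\bibitem{hl} G.~H. Hardy and J.~E. Littlewood. Contributions to the theory of
the Riemann zeta-function and the theory of the distribution of primes.
\emph{Acta Math.}, 41:119--196, 1916.

\bibitem{schoenberg} I.~J. Schoenberg. On P\'olya frequency functions. I.
\emph{J. Analyse Math.}, 1:331--374, 1951.

\bibitem{titchmarsh} E.~C. Titchmarsh. \emph{The Theory of the Riemann
Zeta-Function}. Second edition, revised by D.~R. Heath-Brown. Oxford University
Press, 1986.

\bibitem{tw} L.~N. Trefethen and J.~A.~C. Weideman. The exponentially
convergent trapezoidal rule. \emph{SIAM Rev.}, 56:385--458, 2014.

\bibitem{kaczorowski} J.~Kaczorowski. On sign-changes in the remainder-term of
the prime-number formula, I. \emph{Acta Arith.}, 44:365--377, 1984.

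\bibitem{be} P.~Borwein and T.~Erd\'elyi. A sharp Bernstein-type inequality for
exponential sums. \emph{J. Reine Angew. Math.}, 476:127--141, 1996.

\end{thebibliography}

\end{document}
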